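# Learning from Exponentially Fewer Samples: Best-Fit SVMs versus Data Augmentation and Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A support-vector machine (SVM) can be made translation-invariant by averaging a kernel over all translations, which amounts to data augmentation, or by taking the *maximum* similarity over them. The maximum does better in experiments, but it is not a positive definite kernel. This paper shows that its advantage can exceed every fixed power of the number $m$ of pixels. We construct noise-free template matching tasks on which the maximum similarity has margin $\gamma$ and all its Gram matrices are positive semidefinite, so that $O(1/\gamma^2)$ samples suffice. On these tasks the fully augmented SVM stays near chance accuracy up to $m^{\Omega(1/(\gamma\ln(1/\gamma)))}$ samples. This holds simultaneously for all base kernels that are nonnegative power series in the inner product, all regularization parameters and all decision thresholds. For small $\gamma$ the gap is $O(m^{1/6})$ against $\exp(\Omega(m^{1/12}))$. We prove a bound of the same order on the margin and hinge risk of *every* positive definite kernel. Both exponents are optimal for template matching up to the factor $\ln(1/\gamma)$.

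## 1 Introduction

When training images are scarce, it matters how the knowledge that labels are translation-invariant is put to use. Liu, Kumar, Zhou and Liu [1] argue for the "best-fit" kernel, which compares two images at their best relative position, over the "average-fit" kernel that data augmentation produces. Their evidence consists of experiments, a two-point example, and the observation that averaging the *linear* kernel retains only brightness. Their theorems concern positive definiteness and do not bound the number of samples needed to learn.

One might expect a good nonlinear base kernel to close the gap. Averaging a narrow Gaussian kernel computes a soft maximum, and there are only $m$ translations to average over. We show that this expectation is wrong. There are tasks that the best-fit SVM learns from $O(1/\gamma^2)$ samples, on which the augmented SVM needs

$$m^{\,\Omega(1/(\gamma\ln(1/\gamma)))}$$

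samples to do appreciably better than guessing (Theorem 1). This is a statement about test error, and it survives any tuning of the base kernel and the regularization, even on the test set.

One might next try a different positive definite kernel, such as a local, multilayer or convolutional one. We show that every positive definite kernel has inverse margin of the same order on some such task (Theorem 2). The freedom to be indefinite away from the data is therefore essential to the margins that the best-fit kernel attains.

Finally, we bound the advantage from above. An averaged polynomial kernel learns all these template matching tasks from $m^{O(1/\gamma)}$ samples. On any task of fixed best-fit margin, an averaged Gaussian kernel needs only polynomially many (Theorem 3).

### 1.1 Background

Maximizing similarity over transformations goes back at least to jittering kernels [2], and averaging to Haar-integration kernels [3]. The equivalence of averaging and augmentation appears in [4]. The statistical value of averaging is well understood in regression: for a finite group, it acts like multiplying the sample size by up to the order of the group [5, 6, 7]. That order is $m$ here. Our results show that the choice between two ways of imposing the *same* invariance can matter far more than this factor.

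### 1.2 Related Work

**Best-Fit Kernels.** The best-fit linear kernel is also known as max filtering [8]. For a finite group it is positive definite on the whole space only if the group is generated by reflections [9]. Bardou et al. [10] find that it outperforms averaging in Bayesian optimization. They note that it is positive definite when all orbits can be aligned simultaneously, as they can in our tasks. They also report that eigenvalue decay does not explain its advantage, and leave the explanation open. We know of no earlier superpolynomial separation between the two constructions.

**Limits of Kernel Methods.** Some concept classes admit no large-margin embedding [11], and a similarity function designed for a given class can do better than every kernel [12]. Here the similarity function is fixed and in practical use, the learner is the ordinary convex SVM, and the size of the gap is nearly determined.

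**Sources of the Techniques.** Signals whose invariant polynomials agree to high degree underlie the lower bounds for multi-reference alignment [13]. The link between such degrees and short integer relations is studied in [14]. We additionally need a spectral gap, which we get from random frequencies, as for random Cayley graphs [15]. Theorem 1 exploits a "hub", a phenomenon familiar from nearest-neighbor methods [16]. Theorem 2 uses Fourier analysis on a quotient in the manner of Khot and Naor [17]. Theorem 3(a) adapts the Chebyshev construction of Klivans and Servedio [18].

## 2 Translation-Invariant SVMs and Template Tasks

Images are real $\ell\times\ell$ arrays with $m=\ell^2$ pixels, indexed by a column $p$ and a row $q$ in $\mathbb Z_\ell$. Let $\langle X,X'\rangle=\frac1m\sum_{p,q}X^{(p,q)}X'^{(p,q)}$ and $\mathcal X=\{X:\langle X,X\rangle=1\}$. The group $\mathcal G$ consists of the $m$ translations $(T_{rs}X)^{(p,q)}=X^{(p+r,q+s)}$.

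### 2.1 Best-Fit and Average-Fit Kernels

A *base kernel* is a function $\kappa(t)=\sum_{k\ge0}\kappa_kt^k$ with $\kappa_k\ge0$ and $\kappa(1)<\infty$. These are exactly the continuous functions of the inner product that are positive definite on spheres of every dimension [19]. They include the usual polynomial kernels, and the Gaussian and Laplace kernels of every bandwidth. Define

$$K_{best}(X,X')=\max_{T\in\mathcal G}\langle TX,X'\rangle,\qquad K_{avg,\kappa}(X,X')=\frac1m\sum_{T\in\mathcal G}\kappa(\langle TX,X'\rangle).$$

Given samples $(X_i,y_i)_{i\le n}$ and $C\in(0,\infty]$, the SVM with kernel $K$ outputs $f=h+b_0$, where $h=\sum_i\alpha_iy_iK(X_i,\cdot)$, $0\le\alpha_i\le C$, and

$$\alpha_i>0\ \Rightarrow\ y_if(X_i)\le1,\qquad \alpha_i<C\ \Rightarrow\ y_if(X_i)\ge1. \tag{1}$$

We allow both usual versions: with an offset, where $\sum_i\alpha_iy_i=0$, and without, where $b_0=0$. In either case the Hilbert space norm of $h$ satisfies

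$$\|h\|^2=\sum_i\alpha_iy_if(X_i)\le\sum_i\alpha_i. \tag{2}$$

The prediction is $+1$ if $f(X)>0$ and $-1$ otherwise. The hard-margin SVM has $C=\infty$. If there is an offset and all training labels agree, $f$ is taken to be that label.

Training $\kappa$ on all translates of the samples, with parameter $C/m$, gives an SVM for $K_{avg,\kappa}$ with parameter $C$. Indeed, the dual problem is concave and invariant, so averaging an optimal dual solution over $\mathcal G$ keeps it optimal.

### 2.2 Tasks that the Best-Fit SVM Learns from Few Samples

A *task* is a finitely supported, translation-invariant distribution $P$ on $\mathcal X\times\{\pm1\}$.

**Definition 1.** A kernel $K$ has *margin $\mu$* on $P$ if there are a map $\phi$ into the unit ball of a Hilbert space and a unit vector $w$ such that, on the support of $P$,

$$K(X,X')=\langle\phi(X),\phi(X')\rangle\quad\text{and}\quad y\langle w,\phi(X)\rangle\ge\mu .$$

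**Definition 2.** $P$ is a *$\gamma$-task* if

1. $K_{best}$ has margin $\gamma$ on $P$;
2. there are a template $Z\in\mathcal X$ and $\vartheta\in[-1,1]$ such that $K_{best}(Z,X)\ge\vartheta+\gamma^2$ on positive images and $K_{best}(Z,X)\le\vartheta$ on negative images.

The learner is not told the template. By the first property, the best-fit SVM is a convex problem at every sample size. The following is a form of the classical leave-one-out bound [20], and is proved in Appendix A.

**Lemma 1.** *If $K$ has margin $\mu$ on $P$, the hard-margin SVM trained on $n\ge1$ independent samples has expected test error at most $4/(\mu^2(n+1))$.*

**Remark.** If $\kappa$ is nondecreasing on $[-1,1]$ and $\kappa(1)=1$, its best-fit kernel is $\kappa(K_{best})$, which has margin $\gamma\sqrt{\kappa_1}$ on every $\gamma$-task. So the best-fit polynomial kernel $((1+K_{best})/2)^8$ also needs only $O(1/\gamma^2)$ samples.

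## 3 Separating the Best-Fit Kernel from Its Alternatives

**Assumption 1.** The side $\ell$ is a power of two, and $m^{-1/12}\le\gamma\le\gamma_0$, where $\gamma_0>0$ is a sufficiently small absolute constant.

### 3.1 Images that Are Easy to Align

**Example 1.** Let $M\geq4$ divide $\ell$, and let each row of an image be $\sqrt{2(1-\lambda^2)}\cos(2\pi p/M)+\lambda y(-1)^p$. The label $y$ records where faint stripes sit relative to a wave. Shifting one such image against another gains at most $2\lambda^2$ on the stripes and loses at least order $1/M^2$ on the wave. So for $M$ a small multiple of $1/\lambda$, the best fit aligns the waves and reads off the label. A translation-invariant polynomial, however, needs degree greater than $M/2$ to depend on $y$.

We raise this degree by using many waves. Put $\lambda=8\gamma$, let $L$ be the largest power of two not exceeding $1/(250\gamma)$, and set

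$$d=\Big\lfloor\frac{\ln\ell}{\ln L}\Big\rfloor,\qquad M=L^d,\qquad D=\frac{dL}{64},\qquad N=\lfloor e^{D/10}\rfloor,\qquad \omega=e^{2\pi i/M}.$$

Then $M$ divides $\ell$, $d\ge6$, $d\ge\ln m/(4\ln(1/\gamma))$, and $L\ge1/(500\gamma)$. For small $\gamma_0$ we therefore have $L\ge64$, $\lambda^2\le0.01$, $D\ge100\ln m$, and

$$N\ \ge\ m^{\,c/(\gamma\ln(1/\gamma))} \tag{3}$$

for an absolute constant $c>0$.

**Lemma 2.** *There are odd $\nu_1,\dots,\nu_d\in\mathbb Z_M$, with $\nu_i\ne\pm\nu_j$ for $i\ne j$, such that*

*(i) $\frac1d\sum_j\big(1-\cos(2\pi\nu_jr/M)\big)\ge16\lambda^2$ for all $r\not\equiv0\pmod M$;*

*(ii) $\sum_jc_j\nu_j\not\equiv M/2\pmod M$ for all integers $c_j$ with $\sum_j|c_j|\le D$.*

The proof is in Appendix A. Fix such frequencies. A *pattern* is a tuple $\zeta=(\zeta_0,\dots,\zeta_d)$ with $\zeta_0\in\mathbb R^\ell$, $\zeta_1,\dots,\zeta_d\in\mathbb C^\ell$, and $\frac1\ell\sum_q|\zeta_{jq}|^2=1$ for each $j$. With a label $y$ it defines the image

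$$X(\zeta,y)^{(p,q)}=\lambda y(-1)^p\zeta_{0q}+\sqrt{\tfrac{2(1-\lambda^2)}d}\ \sum_{j=1}^d\operatorname{Re}\big(\omega^{\nu_jp}\zeta_{jq}\big).$$

For two patterns let $R_j(s)=\frac1\ell\sum_q\zeta_{j,q+s}\overline{\zeta'_{jq}}$, so that $|R_j(s)|\le1$. The frequencies $\pm\nu_j$ and $M/2$ are distinct, so orthogonality of characters gives

$$\langle T_{rs}X(\zeta,y),X(\zeta',y')\rangle=\lambda^2yy'(-1)^rR_0(s)+\frac{1-\lambda^2}d\sum_{j=1}^d\operatorname{Re}\big(\omega^{\nu_jr}R_j(s)\big). \tag{4}$$

In particular $X(\zeta,y)\in\mathcal X$. Call a family of patterns *coherent* if for any two members, possibly equal, there is $\rho\in[\frac14,1]$ such that

$$|R_j(s)-\rho\,\mathbf 1_{s=0}|\le\lambda^2/2\qquad\text{for all } s \text{ and all } j\ge1 .$$

**Lemma 3.** *For a coherent family, $\phi(TX(\zeta,y))=X(\zeta,y)$ is a well-defined feature map for $K_{best}$ on the set of all translates of its images.*

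*Proof.* The right side of (4) is within $\frac32\lambda^2$ of

$$(1-\lambda^2)\rho\,\mathbf 1_{s=0}\ \frac1d\sum_j\cos(2\pi\nu_jr/M).$$

If $s=0$ and $M\mid r$, then $T_{rs}$ fixes the image. Otherwise, by Lemma 2(i), the last expression is below its value at $(0,0)$ by at least $(1-\lambda^2)\cdot\frac14\cdot16\lambda^2\ge3\lambda^2$. So (4) is maximized at $(0,0)$, that is, $K_{best}$ equals the inner product on the untranslated images. If two of these are translates of each other, their inner product is thus $1$, and they coincide. Finally, $K_{best}$ is translation-invariant in each argument. ∎

### 3.2 Data Augmentation

**Theorem 1.** *Under Assumption 1, for every $\eta\in(0,\frac12)$ there is a $\gamma$-task with balanced labels on which the following hold for $n$ independent samples.*

*(a) The hard-margin best-fit SVM has expected test error at most $4/(\gamma^2(n+1))$.*

*(b) If $n\le\eta N$, then with probability at least $1-2e^{-\eta n/2}$, the SVM with kernel $K_{avg,\kappa}$ has test error at least $\frac12-\eta$, simultaneously for all base kernels $\kappa$, all $C\in(0,\infty]$ for which it has a solution, and all thresholds applied to its output.*

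For fixed $\gamma$, the sample size in (a) does not depend on $m$. By (3), the one in (b) exceeds any prescribed power of $m$ once $\gamma$ is small. At $\gamma=m^{-1/12}$ the two are $O(m^{1/6})$ and $\exp(\Omega(m^{1/12}))$.

*Outline of proof.* The task has $N$ cluttered patterns and one clean pattern, the hub, each occurring with both labels. By Lemma 2(ii), only the terms of $\kappa$ of degree above $D$ can see a label. These terms magnify differences of similarity exponentially. Each cluttered pattern is more similar to the hub than to the others, so the hub dominates the prediction unless its dual weight is tiny, which (1) rules out. The stripes of the hub are chosen so that it then ranks the two labels of every unseen pattern in the wrong order. Details are in Appendix B. ∎

### 3.3 Arbitrary Positive Definite Kernels

**Theorem 2.** *Under Assumption 1, there is a random $\gamma$-task $P$ with balanced labels such that, for every positive definite kernel $K$ on $\mathcal X$ with $K(X,X)\le1$ and feature map $\phi$,*

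$$\mathbb E_P\,\big\|\mathbb E_{(X,y)\sim P}[y\,\phi(X)]\big\|^2\le 3/N. \tag{5}$$

*Consequently, for each such $K$ there is a $\gamma$-task on which its margin is at most $2/\sqrt N$, with or without offset, and on which its SVM satisfies, for every training set,*

$$\mathbb E_{(X,y)\sim P}\,(1-yf(X))_+\ \ge\ 1-2\sqrt{nC/N}.$$

The zero function has hinge risk $1$, so a constant improvement on it requires $nC=\Omega(N)$. The theorem covers convolutional neural tangent kernels, bispectrum and scattering kernels, and the multilayer locality kernels of [1], with or without augmentation.

*Outline of proof.* The patterns are noisy copies of a template with uniformly random phases. As a function of the phases, the label-dependent part of any feature map has only Fourier coefficients of degree above $D$. The noise damps these by $2^{-D}$. Details are in Appendix C. ∎

A standard argument (see, e.g., [21]) extends this beyond kernels. It applies, for instance, to gradient descent on the loss $-yf(X)$ for a network with partial derivatives bounded by one, when gradients are accurate only to within $\delta$.

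**Corollary 1.** *Suppose a deterministic learner sees a task only through $J$ adaptive queries $g:\mathcal X\to[-1,1]$, each answered by a number within $\delta$ of $\mathbb E[y\,g(X)]$. If $3(J+1)<N\delta^2$, then for some $\gamma$-task and some valid answers its test error is at least $(1-\delta)/2$.*

*Proof.* Answer every query with $0$. This fixes the $J$ queries and the final classifier. Apply (5) to the kernel $g(X)g(X')$ for each of these $J+1$ functions. By Markov's inequality and a union bound, some task has $|\mathbb E[y\,g(X)]|\le\delta$ for all of them. ∎

## 4 Limits of the Advantage

**Theorem 3.** *Let $m\ge2$ and $0<\gamma\le1$.*

*(a) Let $k=\lceil\log_2(8m)/\gamma\rceil$ and $\kappa(t)=(\frac{1+t}2)^k$. Then $K_{avg,\kappa}$ has margin $13^{-k}=m^{-O(1/\gamma)}$ on every $\gamma$-task.*

*(b) For some $\Lambda=O(\gamma^{-4}\ln m)$ and the Gaussian base kernel $\kappa(t)=e^{\Lambda(t-1)}$, the kernel $K_{avg,\kappa}$ has margin $m^{-O(1/\gamma^4)}$ on every task on which $K_{best}$ has margin $\gamma$.*

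The proof is in Appendix D. Table 1 combines Theorems 1, 2 and 3(a) with Lemma 1.

**Table 1.** Worst case over $\gamma$-tasks under Assumption 1. Sample sizes are those from which on the expected error stays below $0.1$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Samples, best-fit SVM | | $O(1/\gamma^2)$ |
| Samples, augmented SVM with the best $\kappa$ and $C$ | $m^{\Omega(1/(\gamma\ln(1/\gamma)))}$ | $m^{O(1/\gamma)}$ |
| Inverse margin, best positive definite kernel | $m^{\Omega(1/(\gamma\ln(1/\gamma)))}$ | $m^{O(1/\gamma)}$ |

## 5 Concluding Remarks

Taking the maximum over translations can save exponentially many samples over data augmentation, and no fixed positive definite kernel reproduces its margins. This happens on tasks where the best-fit SVM is itself a convex problem.

The tasks are worst-case constructions with unoptimized constants, so the results do not predict the size of the gain on a particular dataset. For kernels outside the average-fit family, Theorem 2 controls margin and hinge risk, not classification error. It remains open whether the factor $\ln(1/\gamma)$ in Table 1 is needed, and whether tasks without a single template allow a larger exponent.

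## References

[1] T. Liu, P. R. Kumar, R. Zhou, X. Liu. Learning from few samples: Transformation-invariant SVMs with composition and locality at multiple scales. NeurIPS, 2022. arXiv:2109.12784.

[2] D. DeCoste, B. Schölkopf. Training invariant support vector machines. *Machine Learning* 46, 2002.

[3] B. Haasdonk, H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. *Machine Learning* 68, 2007.

[4] Z. Li, R. Wang, D. Yu, S. S. Du, W. Hu, R. Salakhutdinov, S. Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809.

[5] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. arXiv:2102.13219.

[6] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

[7] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.

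[8] J. Cahill, J. W. Iverson, D. G. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[9] D. G. Mixon, Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.

[10] A. Bardou, A. Gonon, A. Ahadinia, P. Thiran. Symmetry-aware Bayesian optimization via max kernels. arXiv:2509.25051.

[11] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.

[12] M.-F. Balcan, A. Blum, N. Srebro. Improved guarantees for learning via similarity functions. COLT, 2008.

[13] A. S. Bandeira, P. Rigollet, J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

[14] B. Blum-Smith, T. Garcia, R. Hidalgo, C. Rodriguez. Degree bounds for fields of rational invariants of $\mathbb Z/p\mathbb Z$ and other finite groups. arXiv:2303.05626.

[15] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms* 5, 1994.

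[16] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.

[17] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.

[18] A. R. Klivans, R. A. Servedio. Learning intersections of halfspaces with a margin. *JCSS* 74, 2008.

[19] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[20] V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation* 12, 2000.

[21] S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML, 2017.

[22] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix A. Supporting Lemmas

**Proof of Lemma 1.** Take $n+1$ samples, and let $W(\alpha)=\sum_j\alpha_j-\frac12\|\sum_j\alpha_jy_j\phi(X_j)\|^2$ be the dual objective. Fix a maximizer $\alpha'$, with output $f'=h'+b_0'$. For the hard margin, (2) is an equality, so $\sum_j\alpha'_j=\|h'\|^2\le1/\mu^2$.

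Suppose that the SVM $(\alpha,f)$ trained without sample $i$ has $y_if(X_i)\le0$. We claim that $\alpha'_i\ge\frac14$.

Without an offset, let $v=e_i$. With an offset, let $v=e_i+e_j$, where $y_j=-y_i$ and $y_jf(X_j)=1$. Such a $j$ exists: take a support vector of that label, or any remaining sample if they all have one label. The vector $\alpha+v/4$ is feasible. The derivative of $W$ at $\alpha$ along $v$ is $1-y_if(X_i)\ge1$, and the second derivative is at least $-4$. Hence

$$W(\alpha')\ge W(\alpha+v/4)\ge W(\alpha)+\tfrac18 .$$

In particular $\alpha_i'>0$. Now let $v'=e_i$ without an offset. With an offset, let $v'=e_i+\pi$, where $\pi$ is the probability vector proportional to $\alpha'$ on the samples of label $-y_i$. Then $\alpha'-\alpha'_iv'$ is feasible for the problem without sample $i$. Since $y_jf'(X_j)=1$ on the support of $v'$, the derivative of $W$ at $\alpha'$ along $v'$ vanishes. So $W(\alpha)\ge W(\alpha')-2\alpha_i'^2$, which proves the claim.

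There are thus at most $4/\mu^2$ leave-one-out errors, and exchangeability finishes the proof. ∎

**Proof of Lemma 2.** Choose the $\nu_j$ independently and uniformly among the odd residues. The probability that $\nu_i=\pm\nu_j$ for some $i\ne j$ is at most $2d^2/M$.

(i) Fix $r\not\equiv0$, and let $2^k$ be the reduced denominator of $r/M$. Modulo one, $\nu_jr/M$ is uniform on the $2^{k-1}$ odd multiples of $2^{-k}$. Its distance $\delta_j$ to $\mathbb Z$ therefore satisfies $\mathbb P(\delta_j\le t)\le4t$ for all $t\geq0$. Hence

$$\mathbb E\,e^{-(20L\delta_j)^2}\le4\int_0^\infty e^{-(20Lt)^2}dt=\frac{\sqrt\pi}{10L},$$

and by Markov's inequality

$$\mathbb P\Big(\sum_j(20L\delta_j)^2\le d\Big)\le\Big(\frac{e\sqrt\pi}{10L}\Big)^d\le(2L)^{-d}.$$

There are fewer than $L^d$ values of $r$, and $1-\cos(2\pi\delta_j)\ge8\delta_j^2$. So, except with probability $2^{-d}$, every average in (i) is at least $1/(50L^2)\ge1250\gamma^2\ge16\lambda^2$.

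(ii) The zero vector is not a solution. Fix a nonzero $(c_j)$ with $\sum_j|c_j|\le D$, and let $2^v\le D$ be the largest power of two dividing all its entries. Choose $j$ with $c_j/2^v$ odd. Given the other frequencies, at most $2^v$ values of $\nu_j$ solve the congruence, so it holds with probability at most $2^{v+1}/M$.

The number of points of $\mathbb Z^d$ with $1$-norm at most $t$ is at most $2^d\binom{\lfloor t\rfloor+d}{d}\le(4e)^d(1+(t/d)^d)$. Taking $t=D/2^v$, we see that (ii) fails with probability at most

$$\frac{2(4e)^d}{L^d}\sum_{v:\,2^v\le D}2^v\Big(1+2^{-vd}\big(\tfrac L{64}\big)^d\Big)\le4D\Big(\frac{4e}L\Big)^d+4\Big(\frac e{16}\Big)^d\le4(d+1)\Big(\frac e{16}\Big)^d .$$

Since $d\ge6$ and $L\ge64$, the three failure probabilities sum to less than one. ∎

**Lemma 4.** *Consider at most $N+2$ random patterns, and suppose that the $\ell$ collections of entries belonging to the different rows $q$ are independent. Call a component $\zeta_j$ regular if its entries have mean zero and modulus at most $4/\sqrt3$. With probability at least $2/3$,*

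$$|R_j(s)-\mathbf 1_{s=0}\,\mathbb ER_j(0)|\le\lambda^2/2$$

*for all $s$, all $j$, and all pairs of patterns, possibly equal, whose $j$-th components are regular.*

*Proof.* For $s\ne0$, independence gives $\mathbb ER_j(s)=0$. McDiarmid's inequality [22] states that a real function of $\ell$ independent variables, changing by at most $B$ with each, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(\ell B^2)}$. One row affects at most two terms of $R_j(s)$, so we may take $B=24/\ell$. Treating real and imaginary parts separately, each inequality fails with probability at most

$$4e^{-\ell\lambda^4/2304}\le4e^{-\ell\gamma^4}\le4e^{-\ell^{1/3}}.$$

There are at most $(N+2)^2(d+1)\ell$ inequalities, and $\ln N\le\ell^{1/6}\ln\ell$. Since $\ell\ge\gamma_0^{-6}$, a union bound suffices. ∎

## Appendix B. Proof of Theorem 1

**Step 1: the task.** Split the rows into four blocks containing the fractions $\frac1{64},\frac{15}{64},\frac18,\frac58$ of them. Let $\theta_{jq}$ and $\xi^a_{jq}$ be independent uniform signs. The following table defines the entry $(j,q)$ of $N+2$ real patterns according to the block of $q$, with the subscripts on $\theta$ and $\xi^a$ suppressed.

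| Pattern | $\frac1{64}$ | $\frac{15}{64}$ | $\frac18$ | $\frac58$ |
|---|---|---|---|---|
| cluttered $\zeta^a$, $1\le a\le N$, all $j$ | $\theta$ | $\theta$ | $\theta$ | $\xi^a$ |
| hub $\zeta^0$, $j\ge1$ | $2\theta$ | $2\theta$ | $0$ | $0$ |
| hub $\zeta^0$, $j=0$ | $2\theta$ | $-2\theta$ | $0$ | $0$ |
| template $\zeta^\star$, $j\ge1$ | $2\theta/\sqrt3$ | $2\theta/\sqrt3$ | $4\theta/\sqrt3$ | $0$ |
| template $\zeta^\star$, $j=0$ | $8\theta$ | $0$ | $0$ | $0$ |

Each component has mean square one, and all are regular except $\zeta^\star_0$. Fix an outcome for which the conclusion of Lemma 4 holds. Write $R^{ab}$ for the correlations of $\zeta^a$ with $\zeta^b$. For distinct $a,b\ge1$, the values at $s=0$ are:

| Pair | $R_j(0)$, $j\ge1$ | $R_0(0)$ |
|---|---|---|
| $(a,b)$ | within $\lambda^2/2$ of $3/8$ | within $\lambda^2/2$ of $3/8$ |
| $(a,0)$ | $1/2$ | $-7/16$ |
| $(\star,a)$ | $1/\sqrt3$ | $1/8$ |
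| $(\star,0)$ | $1/\sqrt3$ | $1/4$ |

The family is therefore coherent. Put $X_a^y=X(\zeta^a,y)$. Let $P$ be the law of $(TX_a^y,y)$, where $T$, $y$ and $a$ are independent, $T$ and $y$ are uniform, and $a$ equals $0$ with probability $\eta$ and is otherwise uniform on $\{1,\dots,N\}$.

The unit vector $w^{(p,q)}=(-1)^p\zeta^\star_{0q}$ satisfies $y\langle w,X_a^y\rangle=\lambda R_0^{\star a}(0)\ge\lambda/8=\gamma$ for all $a\ge0$. By Lemma 3, $K_{best}$ has margin $\gamma$. For $Z=X(\zeta^\star,+1)$, Lemma 3 and (4) give

$$K_{best}(Z,X_a^y)=(1-\lambda^2)/\sqrt3+y\lambda^2R_0^{\star a}(0),$$

so the two classes are separated by a gap of at least $\lambda^2/4\ge\gamma^2$. Thus $P$ is a $\gamma$-task, and Lemma 1 gives (a).

**Step 2: the label-dependent part of the kernel.** Fix any base kernel $\kappa$. On $[-1,1]^{d+1}$ define

$$F(R_0,\dots,R_d)=\frac1\ell\sum_{r\in\mathbb Z_\ell}\kappa\Big(\lambda^2\omega^{Mr/2}R_0+\frac{1-\lambda^2}{2d}\sum_{j=1}^d(\omega^{\nu_jr}+\omega^{-\nu_jr})R_j\Big).$$

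Expand $\kappa$. The average over $r$ of a product of characters is $0$ or $1$, so $F$ is an absolutely convergent power series with nonnegative coefficients. Let $\Phi$ consist of its monomials of odd degree in $R_0$. Such a monomial survives the average only if $M/2$ is a signed sum of its frequencies $\nu_j$. By Lemma 2(ii), its degree exceeds $D$. With $\varphi(t)=\Phi(t,\dots,t)$, it follows that

$$|\Phi(R)|\le\varphi\big(\max_j|R_j|\big),\qquad\varphi(t)\le(t/t')^D\varphi(t')\quad(0<t\le t'\le1). \tag{6}$$

By (4), for $a,b\in\{0,\dots,N\}$,

$$K_{avg,\kappa}(X_a^y,X_b^{y'})=E_{ab}+yy'O_{ab},\qquad O_{ab}=\frac1\ell\sum_s\Phi\big(R^{ab}(s)\big), \tag{7}$$

where $E_{ab}$ does not depend on the labels. The matrix $E$ is positive semidefinite, because it is the Gram matrix of the midpoints of the feature vectors of $X_a^+$ and $X_a^-$. The matrix $O$ is symmetric.

Put $\tau=\varphi(1)/\ell$ and $\epsilon=\ell e^{-0.14D}$. Since $N\le e^{0.1D}$ and $D\ge100\ln m$, we have $\epsilon\le1/(4N)\le1/(4n)$.

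For $a=b$ and $s=0$, all correlations equal $1$. In every other case they have modulus at most $\frac12$. So (6) gives

$$|O_{ab}-\tau\mathbf 1_{a=b}|\le\varphi(1/2)\le\epsilon\tau. \tag{8}$$

For $a\ge1$, every monomial of $\Phi(R^{a0}(0))$ is nonpositive, because $R_0^{a0}(0)=-\frac7{16}$ and the other variables equal $\frac12$. Hence $\Phi(R^{a0}(0))\le-\varphi(7/16)$. All correlations with $s\ne0$, and all those between distinct cluttered patterns, have modulus at most $0.38$. Since $0.38/(7/16)<e^{-0.14}$, (6) gives $\varphi(0.38)\le\epsilon\sigma$, where $\sigma=\varphi(7/16)/\ell$. Therefore

$$O_{a0}\le-\sigma+\epsilon\sigma,\qquad O_{ab}\le\epsilon\sigma\qquad(a,b\ge1,\ a\ne b). \tag{9}$$

**Step 3: the hub has substantial dual weight.** With probability at least $1-2(1-\eta/2)^n\ge1-2e^{-\eta n/2}$, the sample contains translates of both $X_0^+$ and $X_0^-$. This event does not involve $\kappa$ or $C$, and on it the rest of the argument is deterministic.

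Let $f=h+b_0$ be any SVM solution. Let $u_a\ge0$ be the sum of the $\alpha_i$ over the samples with pattern $a$, and let $U=\sum_au_a$. The kernel is translation-invariant in each argument, so (7) yields

$$f(X_a^+)-f(X_a^-)=2(Ou)_a,\qquad\|h\|^2\ge u^\top Ou. \tag{10}$$

We claim that

$$u_0\ge U/(4n). \tag{11}$$

If some hub sample has $\alpha_i=C$, then $u_0\ge C\ge U/n$.

Otherwise (1) gives $f(X_0^+)\ge1$ and $f(X_0^-)\le-1$, so $(Ou)_0\ge1$. In particular $\tau>0$ and $U>0$. The vector $u$ has at most $n$ nonzero entries. By (2), (10) and (8),

$$U\ge u^\top Ou\ge\tau\Big(\frac1n-\epsilon\Big)U^2\ge\frac{\tau U^2}{2n},$$

so $\tau U\le2n$. Using (8) again,

$$1\le(Ou)_0\le\tau u_0+\epsilon\tau U\le\tau u_0+\tfrac12 .$$

Hence $u_0\ge1/(2\tau)\ge U/(4n)$, proving (11).

**Step 4: unseen patterns are ranked wrongly.** Let $a\ge1$ be a pattern absent from the sample, so that $u_a=0$. By (9) and (11),

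$$(Ou)_a\le\sigma(\epsilon U-u_0)\le0.$$

By (10), $f(X_a^+)\le f(X_a^-)$. Whatever the threshold, at least one of these two images is misclassified, together with all its translates. At least $N-n\ge(1-\eta)N$ cluttered patterns are absent, and each contributes at least $(1-\eta)/(2N)$ to the test error. The error is therefore at least $(1-\eta)^2/2\ge\frac12-\eta$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: the random task.** Let $\Omega$ be the group of $d\times\ell$ arrays of $M$-th roots of unity, under entrywise multiplication. Identify $z\in\Omega$ with the pattern $(\mathbf 1,z_1,\dots,z_d)$. Let $\theta$ be uniform on $\Omega$. Independently, let $\xi^0,\dots,\xi^N\in\Omega$ have independent entries, each equal to the root $v$ with probability $(1+\operatorname{Re}v)/M$. For one such entry $\xi$ and $k\in\mathbb Z_M$,

$$\mathbb E\,\xi^k=\begin{cases}1,&k=0,\\ 1/2,&k=\pm1,\\ 0,&\text{otherwise.}\end{cases} \tag{12}$$

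Put $z^a=\theta\xi^a$. Let $P$ be the law of $(TX(z^a,y),y)$, with $T$, $y$ and $a\in\{1,\dots,N\}$ independent and uniform.

For $j\ge1$ the components are regular, and $\mathbb ER_j(0)$ equals $1$ for a pattern with itself and $\frac14$ for two different indices. By Lemma 4, the event $\mathcal A$ that $z^0,\dots,z^N$ are coherent with these values of $\rho$ has probability at least $2/3$.

On $\mathcal A$, Lemma 3 applies, and $w^{(p,q)}=(-1)^p$ shows that $K_{best}$ has margin $\lambda\ge\gamma$. With $Z=X(z^0,+1)$, the value $K_{best}(Z,X(z^a,y))$ is within $\lambda^2/2$ of $(1-\lambda^2)/4+y\lambda^2$. The gap between the classes is thus at least $\lambda^2\ge\gamma^2$, and $P$ is a $\gamma$-task. The random task of the theorem is $P$ conditioned on $\mathcal A$.

**Step 2: Fourier analysis of a feature map.** We first compute without conditioning. Given $\phi$, define

$$\Psi(z)=\frac1{2m}\sum_{y=\pm1}\ \sum_{T\in\mathcal G}y\,\phi\big(TX(z,y)\big).$$

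Then $\|\Psi(z)\|\le1$, and $\Delta:=\mathbb E_{(X,y)\sim P}[y\phi(X)]=\frac1N\sum_{a=1}^N\Psi(z^a)$. In the complexified Hilbert space, expand

$$\Psi(z)=\sum_{\mathbf k\in\mathbb Z_M^{d\times\ell}}\widehat\Psi_{\mathbf k}\,\chi_{\mathbf k}(z),\qquad \chi_{\mathbf k}(z)=\prod_{j,q}z_{jq}^{k_{jq}},\qquad\sum_{\mathbf k}\|\widehat\Psi_{\mathbf k}\|^2\le1 .$$

Let $(Sz)_{jq}=\omega^{\nu_j}z_{jq}$. Since $T_{10}X(z,y)=X(Sz,-y)$, we have $\Psi(Sz)=-\Psi(z)$. So $\widehat\Psi_{\mathbf k}=0$ unless $\sum_{j,q}k_{jq}\nu_j\equiv M/2\pmod M$.

Given $\theta$, the vectors $\Psi(z^a)$ are independent, with common mean

$$\overline\Psi(\theta)=\sum_{\mathbf k}\widehat\Psi_{\mathbf k}\,\chi_{\mathbf k}(\theta)\,\mathbb E\chi_{\mathbf k}(\xi^1).$$

By (12), a nonzero term has all $k_{jq}\in\{0,\pm1\}$. By Lemma 2(ii), applied to $c_j=\sum_qk_{jq}$, more than $D$ of these entries are nonzero. Hence $|\mathbb E\chi_{\mathbf k}(\xi^1)|\le2^{-D}$ for every nonzero term, and Parseval's identity gives $\mathbb E\|\overline\Psi(\theta)\|^2\le4^{-D}$. Therefore

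$$\mathbb E\|\Delta\|^2\le4^{-D}+\frac1N\le\frac2N .$$

Conditioning on $\mathcal A$ multiplies this bound by at most $3/2$, which proves (5).

**Step 3: consequences.** By (5), some $\gamma$-task has $\|\Delta\|\le2/\sqrt N$. Its labels are balanced, so every $f=h+b_0$ satisfies $\mathbb E[yf(X)]\le2\|h\|/\sqrt N$. This bounds the margin. For an SVM, (2) gives $\|h\|^2\le nC$, and the hinge risk is at least $1-\mathbb E[yf(X)]$. ∎

## Appendix D. Proof of Theorem 3

The base kernel has the feature map $\phi(X)=(\sqrt{\kappa_j}\,X^{\otimes j})_{j\ge0}$. For $Z\in\mathcal X$, the function $\sum_jg_j\langle Z,X\rangle^j$ therefore equals $\langle w,\phi(X)\rangle$ for a vector $w$ with

$$\|w\|^2=\sum_jg_j^2/\kappa_j. \tag{13}$$

The map $\frac1m\sum_T\phi(TX)$ is a feature map for $K_{avg,\kappa}$, of norm at most one when $\kappa(1)=1$. With this map, the same $w$ represents the average of the function over translations.

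**(a)** Let $H_k$ be the Chebyshev polynomial of degree $k$, and put $g(t)=H_k(1+t-\vartheta)$. Then $g\ge-1$ on $[-1,1]$, and $g\le1$ on $[-1,\vartheta]$. For $t\ge\vartheta+\gamma^2$,

$$g(t)\ge H_k(1+\gamma^2)\ge\tfrac12(1+\gamma)^k\ge\tfrac12\,2^{k\gamma}\ge4m.$$

So $h(X)=\frac1m\sum_T\big(g(\langle Z,TX\rangle)-2\big)$ is at most $-1$ on negative images and at least $1$ on positive images.

By the recurrence $H_{k+1}(x)=2xH_k(x)-H_{k-1}(x)$, the absolute values of the coefficients of $g$ sum to at most $7^k$. Also $\kappa_j\ge2^{-k}$ for $j\le k$. By (13), $h$ is represented by a vector of norm at most $2^{k/2}(7^k+2)\le13^k$.

**(b)** Let $\psi$ be the feature map of $K_{best}$ from Definition 1. Start from $v=0$, and add $y\psi(X)$ to $v$ whenever some point of the support has $y\langle v,\psi(X)\rangle<1$. After $k$ additions, $k\gamma\le\|v\|\le\sqrt{3k}$. The process thus stops after at most $J=3/\gamma^2$ additions, having selected points $(X_i,y_i)$ such that

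$$y\sum_iy_iK_{best}(X_i,X)\ge1\quad\text{on the support.}$$

Put $\beta=1+J\ln m$ and $\Lambda=\beta J$. Define

$$S_i(X)=\frac1m\sum_Te^{\beta\langle TX_i,X\rangle},\qquad S_\pm=\prod_{i:\,y_i=\pm1}S_i .$$

Since $0\le\beta K_{best}(X_i,X)-\ln S_i(X)\le\ln m$, we have $y\ln(S_+/S_-)\ge\beta-J\ln m=1$ on the support. Together with $S_\pm\ge e^{-\Lambda}$, this gives $y(S_+-S_-)\ge e^{-\Lambda}$.

Each of $S_\pm$ is translation-invariant and is a convex combination of functions $e^{\langle V,X\rangle}$ with $\|V\|\le\Lambda$. Here $\kappa_j=e^{-\Lambda}\Lambda^j/j!$, so by (13) each such function is represented by a vector of squared norm $e^{\Lambda+\|V\|^2/\Lambda}\le e^{2\Lambda}$. Hence $S_+-S_-$ is represented by a vector of norm at most $2e^\Lambda$, and the margin is at least $\frac12e^{-2\Lambda}=m^{-O(1/\gamma^4)}$. ∎
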